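# Learning the rank of a random set

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $X$ be a random subset of $[n]$ whose elements appear independently with unknown probabilities, and let $f$ be the rank function of a matroid. We ask how many samples of $f(X)$ are needed to learn its distribution to total variation distance $\epsilon$. For the free matroid $f(X)$ is a sum of Bernoullis, and Daskalakis, Diakonikolas and Servedio showed that the answer does not depend on $n$.

For matroids in general the answer is $\Theta(\log n/\epsilon^3)$. We give an algorithm that uses this many samples, runs in time $\mathrm{poly}(\log n,1/\epsilon)$, and does not need to know the matroid. Concentration of measure alone gives $\tilde O(\sqrt n/\epsilon^2)$. We prove a matching lower bound, for every small $\epsilon$ and all sufficiently large $n$, which holds even when the matroid is known.

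The algorithm rests on two inequalities valid for every matroid and every product distribution. The probabilities $\Pr[f(X)=k]$ are nondecreasing up to the mean. If they ever drop by a factor $1-\delta$ in one step, then the tail beyond that point decays exponentially at rate $\Omega(\delta)$.

## 1 Introduction

We study the model of transformed product distributions introduced by Daskalakis, Diakonikolas and Servedio (2011), henceforth DDS. A vector $X\in\{0,1\}^n$ has independent coordinates with unknown means $p_1,\dots,p_n$. The learner sees independent samples of $f(X)$ for a fixed function $f$. With probability at least $9/10$ it must output a distribution within total variation distance $\epsilon$ of the law of $f(X)$.

The main theorem of DDS concerns the sum $f(x)=\sum_i x_i$. The sum has two simple properties. Switching on a bit raises its value by $0$ or $1$, and this gain does not increase when other bits are switched on. The functions with these two properties and $f(0)=0$ are exactly the rank functions of matroids. Our question is how much of the learnability of the sum follows from these properties alone.

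### 1.1 Motivation, examples, and related work

DDS give two algorithms for the sum. One uses $\mathrm{poly}(1/\epsilon)$ samples. The other uses $O(\log n/\epsilon^3)$ samples, and applies the method of Birgé (1997) for unimodal distributions. In contrast, they show that a linear function with weights up to $n$ can require $\Omega(n)$ samples. Rank functions keep the unit weights and give up linearity. They count the elements of a random set after discarding the redundant ones.

**Examples.** Each of the following is a matroid rank, up to sign and an additive constant:

- the number of components of a network whose links fail independently;
- the number of message symbols of information lost when a linear code suffers independent erasures;
- the largest number of clients that can be matched to a fixed set of servers, when clients show up independently.

These variables need not be close to unimodal. If $X$ is uniform, then $\min(|X|,\lceil n/2+\sqrt n\rceil)$ has a binomial peak at $n/2$ and an atom of constant mass at its maximum. So neither algorithm of DDS applies.

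**Related work.** The constant-sample theorem has been sharpened and extended to other sums of independent variables (Daskalakis et al., 2013; Diakonikolas, Kane and Stewart, 2016; De, Long and Servedio, 2018). Those results use the additive structure. For a general matroid of rank $r$, the variable $f(X)$ is concentrated in a window of width about $\sqrt r$ (Boucheron, Lugosi and Massart, 2000; Vondrák, 2010). This gives a learner with $\tilde O(\sqrt r/\epsilon^2)$ samples, and we know of no better earlier bound. Balcan and Harvey (2010) study the different problem of learning a rank function from labelled examples $(x,f(x))$.

Matroids satisfy strong log-concavity theorems, for instance for the number of independent sets of each size (Brändén and Huh, 2020). Kovačević (2026) uses this theory to show that the probability that an i.i.d. sample reaches a given rank is log-concave in the sampling weights. We need instead to compare the probabilities of different ranks, and these are not log-concave, as the example above shows.

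### 1.2 Results and techniques

Our positive result is that the logarithmic bound of DDS holds for every matroid.

**Theorem 1 (Learning any rank function).** *There is an algorithm with the following guarantee. Let $f$ be the rank function of a matroid of rank at most $r$, where $r\ge2$, and let $X$ have any product distribution. Given only $r$, $\epsilon$ and $O(\log r/\epsilon^3)$ samples of $f(X)$, the algorithm runs in time $\mathrm{poly}(\log r,1/\epsilon)$ and outputs a histogram with $O(\log r/\epsilon)$ intervals. With probability at least $9/10$, this histogram is $\epsilon$-close to $f(X)$ in total variation distance.*

One can always take $r=n$. Learning by flattening on geometrically growing intervals goes back to Birgé (1987); see also Chan et al. (2013). The difficulty is to show that rank distributions are regular enough for this to work.

**Theorem 2 (Shape of a rank distribution).** *Let $R=f(X)$, where $f$ is a matroid rank function and $X$ has a product distribution. Write $\pi_k=\Pr[R=k]$.*

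*(a) If $k+1\le \mathbf E R$, then $\pi_k\le\pi_{k+1}$.*

*(b) For all integers $k$ and $j\ge1$ with $\Pr[R\ge k+j]>0$,*
$$\pi_k-\pi_{k+1}\le \frac{C}{j}\Big(1+\ln\frac1{\Pr[R\ge k+j]}\Big)\pi_k,\qquad C=4000 .$$

Part (a) extends to all matroids one half of the rule of Darroch (1964) that the mode of a sum of Bernoullis is within $1$ of its mean. Part (b) says that if $\pi_k>0$ and $\pi_{k+1}\le(1-\delta)\pi_k$, then
$$\Pr[R\ge k+j]\le e^{1-\delta j/C}\quad\text{for all } j\ge1 .$$
Thus a basic consequence of log-concavity survives, although log-concavity itself fails. For concave functions of Gaussian vectors, regularity of this kind follows from the inequality of Ehrhard (1983).

To prove (b), we couple $X$ with a superset $Y$ of rank at least $k+j$ and then vary the strength of the coupling. The coupling is a discrete form of Föllmer's drift (see Lehec, 2013). Eldan and Lee (2018) perturbed that drift to prove anti-concentration in Gaussian space. Here the matroid axioms turn the perturbation into a comparison of two individual point probabilities.

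DDS also raise the question of bounding total variation distance by Kolmogorov distance. We obtain such a bound for any two matroids.

**Corollary 3.** *If $R$ and $R'$ are ranks of independent-element random sets in two matroids of rank at most $r$, where $r\ge2$, then $d_{TV}(R,R')=O\big(\sqrt{d_K(R,R')\log r}\big)$.*

**A matching lower bound.** The constant-sample theorem of DDS fails already for partition matroids, that is, direct sums of the functions $\min(|x|,c)$. For general matroids, Theorem 1 is optimal in both parameters at once.

**Theorem 4 (Sample complexity lower bounds).** *There is an absolute constant $c>0$ such that the following hold, even for learners that know $f$ and have unlimited time.*

*(i) For all large $n$, some partition matroid on $n$ elements requires $c\log n$ samples to learn to accuracy $c$.*

*(ii) For every $\epsilon\le c$ and all $n\ge n_0(\epsilon)$, some matroid on $n$ elements requires $c\log n/\epsilon^3$ samples to learn to accuracy $\epsilon$.*

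Some restriction on $n$ is needed in (ii), since $O(n/\epsilon^2)$ samples always suffice. The proof builds matroids whose rank on a random set behaves like $\theta|X|+\text{const}$ for a fractional slope $\theta$, with an error much smaller than $\sqrt n$. These let us prescribe the shape of the distribution separately at each of $\Omega(\log n)$ scales.

Finally, both defining properties of rank functions are needed in Theorem 1. The linear lower bound of DDS shows that unit gains cannot be dropped. In Appendix A we show that diminishing gains cannot be dropped either.

**Proposition 5.** *For all large $n$ there is a function $f:\{0,1\}^n\to\mathbb Z$, all of whose gains lie in $\{0,1\}$, that requires $\Omega(\sqrt n)$ samples to learn to some constant accuracy.*

## 2 Preliminaries

We identify vectors in $\{0,1\}^n$ with subsets of $[n]$. We write $x+i$ for $x\cup\{i\}$, and $\partial_if(x)=f(x\cup\{i\})-f(x\setminus\{i\})$.

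A *shifted rank function* is an integer-valued $f$ for which every $\partial_if$ is $\{0,1\}$-valued and nonincreasing. Equivalently, it is a matroid rank function plus an integer. This class is closed under fixing coordinates, under replacing an element by parallel copies, and under *direct sums* (sums of functions on disjoint sets of coordinates). Theorem 2 is unaffected by shifts, so we use it for this class.

Let $A(x)=\{i\notin x: f(x+i)=f(x)+1\}$ be the set of elements not spanned by $x$. The following facts are immediate from the definition.

- **(M1)** If $x\subseteq y$, then $A(y)\subseteq A(x)$.
- **(M2)** If $i\notin A(x)$, then $f(x+i)=f(x)$ and $A(x+i)=A(x)$.
- **(M3)** If $x\subseteq y$, then $f(y)-f(x)\le|y\cap A(x)|$.

For distributions on $\mathbb Z$ we write $d_{TV}(P,Q)=\frac12\|P-Q\|_1$, and $d_K$ for the largest difference of their distribution functions. The Hellinger metric is given by $h^2(P,Q)=\sum_k(\sqrt{P(k)}-\sqrt{Q(k)})^2$. It satisfies $h^2\le\|P-Q\|_1$, and it does not increase under convolution with a common distribution. We use the following standard form of the lemma of Assouad (1983).

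**Lemma 6.** *Let $(P_u)_{u\in\{0,1\}^M}$ be distributions, and let $|u-v|$ denote Hamming distance. Suppose that $d_{TV}(P_u,P_v)\ge\alpha|u-v|$ for all $u,v$, and that $h^2(P_u,P_v)\le\beta$ whenever $|u-v|=1$. Then learning this family to accuracy $\alpha M/8$ requires $\Omega(1/\beta)$ samples.*

*Proof.* Choose $u$ uniformly, and round the learner's output to the nearest $P_v$. With probability at least $9/10$ we have $|u-v|\le M/4$, so $\mathbf E|u-v|\le0.325M$. With $m$ samples, neighbouring product distributions are within total variation distance $\sqrt{m\beta}$. Hence each bit of $v$ is wrong with probability at least $(1-\sqrt{m\beta})/2$, and so $\sqrt{m\beta}\ge0.35$. ∎

## 3 The shape of a rank distribution

In this section we prove Theorem 2. After fixing the deterministic coordinates, we may assume that $0<p_i<1$ for all $i$.

Both parts use the same idea. Suppose that elements are added to a set at given rates. The time spent at a given rank is the reciprocal of the total rate of the unspanned elements. By (M1) this time can only increase from one rank to the next. We make this into an inequality by using the reciprocal rate as a test function.

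### 3.1 Monotonicity up to the mean

**Proof of Theorem 2(a).** Let $\mu=\mathbf ER$ and $u_i(x)=\mathbf E[\partial_if(X)\mid X_{<i}=x_{<i}]$. Each $u_i$ is nonnegative and nonincreasing in $x$, and $u_i(x)>0$ when $i\in A(x)$. Revealing the coordinates in order gives $f(X)-\mu=\sum_i(X_i-p_i)u_i(X)$. Since $u_i$ does not depend on $x_i$, every function $g$ satisfies
$$\mathbf E[(f(X)-\mu)g(X)]=\mathbf E\sum_{i\notin X}p_iu_i(X)\big(g(X+i)-g(X)\big).\tag{1}$$

Put $\Gamma(x)=\sum_{i\in A(x)}p_iu_i(x)$, which is nonincreasing by (M1). We may assume that $f$ is not constant, so $k+1\le\mu<f([n])$. By (M3), $\Gamma(x)>0$ whenever $f(x)\le k+1$.

Take $g(x)=1/\Gamma(x)$ if $f(x)=k+1$, and $g(x)=0$ otherwise. The left side of (1) is then at most $0$. Consider the sum on the right.

- If $f(X)=k$, it is at least $1$, because $\Gamma(X+i)\le\Gamma(X)$.
- If $f(X)=k+1$, the terms with $i\in A(X)$ add up to $-1$ and the other terms are nonnegative.
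- In all other cases it is $0$.

Therefore $0\ge\pi_k-\pi_{k+1}$. ∎

### 3.2 A family of couplings

We turn to part (b). Replacing each element by sufficiently many parallel copies, with suitable probabilities, we may assume that all $p_i\le e^{-5}$ without changing the law of $R$. Let
$$B=\{y:f(y)\ge k+j\},\qquad H=\ln\frac1{\Pr[X\in B]}.$$
If $j<4H$ there is nothing to prove, so assume that $j\ge4H$.

For $y\in B$ let $q_i=\Pr[X_i=1\mid X\in B,\ X_{<i}=y_{<i}]$. This depends only on $y_{<i}$, and $q_i\ge p_i$ because $B$ is closed upwards. Define
$$a_i=\ln\frac{1-p_i}{1-q_i}\in[0,\infty],\qquad q_i(t)=1-(1-p_i)e^{-ta_i},$$
so that $q_i(1)=q_i$. Note that $a_i<\infty$ when $i\notin y$. The chain rule, applied to $\Pr[X=y\mid X\in B]/\Pr[X=y]=e^H$, gives
$$\sum_{i\in y}\ln\frac{q_i}{p_i}-\sum_{i\notin y}a_i=H\qquad\text{for every }y\in B.\tag{2}$$

For $t\in[1,2]$ we generate a pair $X\subseteq Y$ one coordinate at a time. Put $i$ in $Y$ with probability $q_i(t)$, computed from $Y_{<i}$. If $i\in Y$, put it in $X$ with probability $p_i/q_i(t)$. We write $\mathbf E_t$ for expectation under this law. It has three properties.

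1. For every $t$, the set $X$ has the original product distribution.
2. We always have $Y\in B$. Indeed, if omitting $i$ would leave no completion in $B$, then $q_i=1$ and hence $q_i(t)=1$.
3. Given $Y=y$, the elements $i\in y$ are omitted from $X$ independently, with probabilities $d_i(t)=1-p_i/q_i(t)$.

Let $\kappa_t(y)$ be the derivative in $t$ of $\ln\Pr_t[Y=y]$. Differentiation also gives $d_i'(t)=w_i(t)d_i(t)$, where
$$w_i(t)=\frac{p_i}{q_i(t)}\cdot\frac{a_i}{e^{ta_i}-1}.$$
We read this as $1/t$ when $a_i=0$, and as $0$ when $a_i=\infty$. Define
$$\mathcal L_tg(x,y)=\sum_{i\in y\setminus x}w_i(t)\big(g(x+i,y)-g(x,y)\big).$$

Given $Y=y$, the expectation of $g(X,y)$ is multilinear in the $d_i$. Its partial derivative in $d_i$ is $-\mathbf E_t[\partial_ig\mid Y=y]$. Consequently, if $g_t(x,y)$ is Lipschitz in $t$, then for almost every $t$
$$\frac{d}{dt}\mathbf E_t[g_t]=\mathbf E_t\big[\dot g_t+\kappa_tg_t-\mathcal L_tg_t\big],\tag{3}$$
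where $\dot g_t$ is the derivative in $t$.

Call an element $i\in y$ *heavy* if $q_i>e^4p_i$, and *light* otherwise. Let $N(y)$ be the number of heavy elements of $y$. We defer the proof of the following estimates to Section 3.4.

**Claim 7.** *For all $y\in B$ and $t\in[1,2]$:*

*(i) $\kappa_t(y)\le H-3N(y)$;*

*(ii) $0\le w_i(t)\le1$ for all $i\in y$;*

*(iii) if $i$ is light, then $w_i(t)\ge1/440$ and $w_i'(t)\ge-3w_i(t)$.*

### 3.3 Finishing the proof of Theorem 2

If $f(x)=k$ and $x\subseteq y\in B$, then $|y\cap A(x)|\ge j$ by (M3). Call $(x,y)$ *bad* if $f(x)=k$ and fewer than $j/2$ elements of $y\cap A(x)$ are light. For a bad pair,
$$N(y)\ge j/2\qquad\text{and}\qquad|y\cap A(x)|\le2N(y).$$

**Bad pairs are rare.** Let $g$ be the indicator of the bad pairs, and let $b(t)=\mathbf E_t[g]$. By (M2), a bad pair remains bad when an element outside $A(x)$ is added to $x$. Together with Claim 7(ii), this gives $\mathcal L_tg\ge-2Ng$ everywhere. Then (3) and Claim 7(i) give
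$$b'(t)\le\mathbf E_t[(H-N)g]\le(H-j/2)\,b(t)\le-\tfrac j4\,b(t).$$
Since $b(1)\le\pi_k$, we obtain
$$\int_1^2b(t)\,dt\le\frac{4\pi_k}{j}.\tag{4}$$

**Comparing the two ranks.** Let $\tau=j/880$, and define
$$\Gamma_t(x,y)=\sum_{i\in y\cap A(x),\ i\text{ light}}w_i(t),\qquad g_t(x,y)=\frac{\mathbf 1[f(x)=k+1]}{\max(\Gamma_t(x,y),\tau)}.$$
Then $0\le\mathbf E_t[g_t]\le\pi_{k+1}/\tau$, and $\dot g_t\le3g_t$ by Claim 7(iii). We bound $\mathcal L_tg_t$ in three cases.

- Suppose $f(x)=k$. Then $\mathcal L_tg_t\ge0$. If the pair is not bad, then $\Gamma_t(x,y)\ge\tau$. Since $\Gamma_t(x+i,y)\le\Gamma_t(x,y)$ by (M1), in that case $\mathcal L_tg_t\ge1$.
- Suppose $f(x)=k+1$. By (M2), $\mathcal L_tg_t=-g_t\sum_{i\in y\cap A(x)}w_i(t)$, which is at least $-1-Ng_t$.
- Otherwise $\mathcal L_tg_t=0$.

Substituting into (3), and using $\kappa_t+N\le H$, we get
$$\frac d{dt}\mathbf E_t[g_t]\le(H+3)\frac{\pi_{k+1}}\tau-\big(\pi_k-b(t)\big)+\pi_{k+1}.$$
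The integral of the left side over $[1,2]$ is at least $-\pi_{k+1}/\tau$. With (4), this yields
$$\pi_k-\pi_{k+1}\le\frac{4\pi_k+880(H+4)\pi_{k+1}}j .$$
We may assume that $\pi_{k+1}\le\pi_k$, and then the right side is at most $4000(1+H)\pi_k/j$. ∎

### 3.4 Proof of Claim 7

If $a_i<\infty$, then $q_i(t)$ is positive, nondecreasing and concave on $[0,\infty)$, with $q_i(0)=p_i$. Its logarithm is therefore concave too. For $t\in[1,2]$ it follows that
$$\frac{q_i'(t)}{q_i(t)}\le\min\Big(1,\ \ln\frac{q_i}{p_i}\Big)\qquad\text{and}\qquad q_i(t)\le2q_i.\tag{5}$$
These bounds also hold if $a_i=\infty$, since then $q_i(t)=1$.

By (2),
$$\kappa_t(y)=\sum_{i\in y}\frac{q_i'(t)}{q_i(t)}-\sum_{i\notin y}a_i=H-\sum_{i\in y}\Big(\ln\frac{q_i}{p_i}-\frac{q_i'(t)}{q_i(t)}\Big).$$
By (5), every term of the last sum is nonnegative, and the terms with $i$ heavy are at least $3$. This proves (i). Part (ii) follows from $q_i(t)\ge p_i$ and $e^{ta}-1\ge a$.

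If $i$ is light, then $q_i\le1/e$, and so $a_i\le1/2$. The function $a/(e^{2a}-1)$ is decreasing. Hence
$$w_i(t)\ge\frac1{2e^4}\cdot\frac{1/2}{e-1}\ge\frac1{440},\qquad -\frac{w_i'(t)}{w_i(t)}=\frac{q_i'(t)}{q_i(t)}+a_i+\frac{a_i}{e^{ta_i}-1}\le3 .$$
This proves (iii). ∎

## 4 Learning any rank function from $O(\log r/\epsilon^3)$ samples

Theorem 2(b) limits how fast $\pi$ can fall at a given distance below an upper quantile. We therefore estimate a few upper quantiles, and use intervals whose lengths grow geometrically to the left of each one. It suffices to achieve error $O(\epsilon)$ for $\epsilon\le1/2$. Let $I=\lceil\log_2(1/\epsilon)\rceil$, and for $1\le i\le I$ let $\eta_i=\epsilon2^{\lfloor i/2\rfloor}\le1$.

> **Algorithm**
>
> 1. Draw $O(1/\epsilon^2)$ samples. Set $c_0=-1$. For $1\le i\le I$, let $c_i$ be the largest integer such that at least a $2^{-i}$ fraction of the samples are $\ge c_i$.
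> 2. Cut each block $B_i=(c_{i-1},c_i]$ into intervals from right to left. The interval with right endpoint $b$ gets $1+\lfloor\eta_i(c_i-b)\rfloor$ points, or all remaining points if there are fewer. Add $(c_I,r]$ as a last interval if it is nonempty.
> 3. Draw $O(\log r/\epsilon^3)$ new samples. Spread the empirical mass of each interval uniformly over that interval, and output the result.

Note that $2^{-I}>\epsilon/2$. By the Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990), with probability at least $19/20$ all empirical tails in Step 1 are accurate to within $\epsilon/4$. On this event,
$$\Pr[R\ge c_i]\ge2^{-i-1}\quad\text{and}\quad\Pr[R>c_i]\le2^{-i+1}\qquad(0\le i\le I).\tag{6}$$
Let $\bar\pi$ be obtained by averaging $\pi$ over each interval of Step 2.

**Lemma 8.** *Step 2 produces $O(\log r/\epsilon)$ intervals. If (6) holds, then $\|\pi-\bar\pi\|_1=O(\epsilon)$.*

*Proof.* Within $B_i$, the distance $c_i-b$ starts at $0$, then becomes $1$, and afterwards grows by a factor of at least $1+\eta_i$ with each interval. So $B_i$ contains $O(\log r/\eta_i)$ intervals. Summing over $i$ gives the first statement.

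For a nonempty block $B_i$, with least element $a$, define
$$V_i=\sum_{k=a}^{c_i-1}(c_i-k)\,|\pi_{k+1}-\pi_k|.$$
Summation by parts gives $\sum_{k=a}^{c_i-1}(c_i-k)(\pi_{k+1}-\pi_k)\le\pi(B_i)$. Theorem 2(b) with $j=c_i-k$, together with (6), gives
$$(c_i-k)(\pi_k-\pi_{k+1})_+\le C(i+2)\pi_k .$$
Using $|z|=z+2(-z)_+$ and $\pi(B_i)\le2^{-i+2}$, we conclude that $V_i=O(i2^{-i})$.

An interval $J\subseteq B_i$ contributes at most $|J|\sum_{k,k+1\in J}|\pi_{k+1}-\pi_k|$ to $\|\pi-\bar\pi\|_1$. If $|J|\ge2$, then $|J|\le2\eta_i(c_i-k)$ for all $k\in J$. So the blocks contribute at most
$$\sum_i2\eta_iV_i=O\Big(\epsilon\sum_ii\,2^{-i/2}\Big)=O(\epsilon).$$
The last interval has mass at most $2\epsilon$. ∎

**Proof of Theorem 1.** With $T$ intervals and $m$ samples, the empirical interval masses have expected $\ell_1$ error at most $\sqrt{T/m}$. So with probability at least $19/20$ the output is within $\epsilon$ of $\bar\pi$. Lemma 8 now gives the accuracy bound. The algorithm only sorts and counts $O(\log r/\epsilon^3)$ integers of $O(\log r)$ bits and computes the interval endpoints, which gives the time bound. ∎

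**Proof of Corollary 3.** Apply Lemma 8 to each of the two distributions, using its true quantiles, and take the common refinement of the two partitions. Averaging on the refinement is an $\ell_1$ contraction that fixes both histograms. It therefore moves each distribution by $O(\epsilon)$. On each of the $O(\log r/\epsilon)$ intervals, the two masses differ by at most $2d_K$. Hence $d_{TV}=O(\epsilon+d_K\log r/\epsilon)$ for every $\epsilon\le1/2$, and we optimize over $\epsilon$. ∎

## 5 Rank functions can require $\Omega(\log n/\epsilon^3)$ samples

We first outline the proof of Theorem 4. Call $f([n])-f(X)$ the *defect* of $f$. The target will be a sum of $L=\Theta(\log n)$ independent defects. Each is nonzero with probability about $1/(5L)$, and the $i$-th one then has size proportional to $2^i$. In the conditional law of each defect we hide $\Theta(1/\epsilon)$ bits.

If real gains were allowed, concave functions of $|X|$ would give all the conditional laws we need. With gains in $\{0,1\}$, such a function has only one corner. So we first construct substitutes for the functions $\theta|X|$ with $0<\theta<1$.

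### 5.1 Rank functions with fractional slopes

Write $f\succeq g$ if $f-g$ is nondecreasing. The next fact is standard (Lovász, 1983).

**Fact 9.** *If $g_1\succeq\dots\succeq g_t$ are shifted rank functions, then so is $\min_ag_a$.*

*Proof.* Since $\min(g_1,g_2)\succeq g_3$, it is enough to treat $t=2$. The gains of the minimum clearly lie in $\{0,1\}$. For submodularity, the only nontrivial case is when the minimum is attained by $g_1$ at $x$ and by $g_2$ at $y$. Then
$$g_1(x)+g_2(y)\ge(g_1-g_2)(x)+g_2(x\cap y)+g_2(x\cup y)\ge g_1(x\cap y)+g_2(x\cup y).\qquad∎$$

For a function $F$ on $\{0,1\}^N$ and uniform $X$, put
$$\bar F=\frac{F(X)-\mathbf EF(X)}{\sqrt N/2}.$$
A *model with error $\delta$* for a list $F_1,\dots,F_t$ is a centered Gaussian vector $(G_1,\dots,G_t)$, coupled with $X$, such that $\mathrm{Var}\,G_a\le1$ and $\|\bar F_a-G_a\|_2\le\delta$ for all $a$.

Suppose each function in the list is replaced by the direct sum of $m$ copies of itself. The new list has a model with the same law and the same error: add $m$ independent copies of the coupling and divide by $\sqrt m$.

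**Lemma 10 (Fractional slopes).** *Let $d\ge1$, $\eta=2^{-d}$ and $k=2^{d+1}$. There are shifted rank functions $|x|=f_0\succeq f_1\succeq\dots\succeq f_k$ on $N$ elements, where $16^k\le N\le\exp(O(d4^d))$, that have a model with error $2^{-k}$ of the form*
$$Y_j=(1-\eta)^jZ+W_j,\qquad \mathrm{Var}\,Z=1,\quad \mathrm{Var}\,W_j\le2\cdot0.7^d\qquad(0\le j\le k).$$

We defer the proof to Section 5.4.

### 5.2 Rare defects with a prescribed shape

Let $L$ be large. Set $q=1/(5L)$, and define $z\sim\sqrt{2\ln L}$ by $\Pr[N(0,1)>z]=q$. Apply Lemma 10 with $d=\lfloor\frac14\log_2L\rfloor$. Then
$$\ln N=o(L),\qquad k\ge L^{1/4},\qquad \mathrm{Var}\,W_j=O(L^{-1/8}).\tag{7}$$
For $1\le i\le L$ define the scale $s_i=2^i\sqrt N/(2z)$. Note that $s_1\to\infty$. All limits below are as $L\to\infty$.

Call $\psi:[0,\infty)\to[0,\infty)$ *admissible* if it is concave and piecewise linear, with finitely many pieces, slopes in $[1,3]$, and $\psi(0)=0$. Then $\rho_\psi=\psi'e^{-\psi}$ is a probability density.

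**Lemma 11.** *Fix an admissible $\psi$. For large $L$ and each $1\le i\le L$, there is a function $D=D_{i,\psi}\ge0$ on at most $5^L$ bits with the following properties. The function $-D$ is a shifted rank function, $D(1,\dots,1)=0$, and for uniform $X$,*
$$\int_0^\infty\Big|\frac{s_i}q\Pr\big[D(X)=\lceil s_ix\rceil\big]-\rho_\psi(x)\Big|\,dx\to0\quad\text{uniformly in }i.$$
*If $\psi(x)=x$, then $D$ is the defect of a uniform matroid.*

*Proof.* It suffices to argue along an arbitrary sequence $i=i(L)$. Write $s=s_i$. Replace each $f_j$ by the direct sum of $4^i$ copies of itself. The ground set now has $4^iN\le5^L$ elements, and the normalizing factor in $\bar f_j$ is $sz$.

Write $\psi(x)=\min_\ell(x+b_\ell)/\theta_\ell$, with finitely many $\theta_\ell\in[1/3,1]$ and $b_\ell\ge0$. Since $(1-\eta)^k<1/3$, we can choose $j_\ell$ so that $\theta_\ell'=(1-\eta)^{j_\ell}$ is within $\eta$ of $\theta_\ell$. We take $j_\ell=0$ if $\theta_\ell=1$. Define
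$$c_\ell=\big\lfloor\mathbf Ef_{j_\ell}-sz^2\theta_\ell'-sb_\ell\big\rfloor,\qquad D=\max\Big(0,\ \max_\ell\,(c_\ell-f_{j_\ell})\Big).$$
By Fact 9, $-D$ is a shifted rank function. If $\psi(x)=x$, then $D$ has the form $(c-|X|)_+$.

*Tail probabilities.* Let $T=-z(Z+z)$. The Gaussian tail asymptotics give $\Pr[T>v]/q\to e^{-v}$ for every real $v$, and $\mathbf ET_+\to0$. By construction,
$$\frac{c_\ell-f_{j_\ell}(X)}s=\theta_\ell'T-b_\ell+\zeta_\ell,\qquad|\zeta_\ell|\le z|W_{j_\ell}|+z|\bar f_{j_\ell}-Y_{j_\ell}|+\frac1s .$$
By (7) we have $\mathbf E|\zeta_\ell|\to0$. We also have $\Pr[|\zeta_\ell|>\gamma]=o(q)$ for each fixed $\gamma>0$. Here we use the Gaussian tail bound for $W_{j_\ell}$, and Chebyshev's inequality for $\bar f_{j_\ell}-Y_{j_\ell}$.

For $x\ge0$, the event $D>sx$ is the event $T>\min_\ell(x+b_\ell-\zeta_\ell)/\theta_\ell'$. Therefore
$$\Pr[D>sx]/q\to e^{-\psi(x)}\qquad(x\ge0).\tag{8}$$
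In particular $D$ vanishes somewhere. Being nonincreasing and nonnegative, it vanishes at $(1,\dots,1)$. Moreover $D/s\le T_++\sum_\ell|\zeta_\ell|$, so $\mathbf ED=o(s)$.

*Point probabilities.* Let $\varrho(x)=(s/q)\Pr[D=\lceil sx\rceil]$ for $x>0$. Since $s\to\infty$, (8) gives $\int_x^\infty\varrho\to\int_x^\infty\rho_\psi$ for all $x\ge0$. By Theorem 2(a) applied to $-D$, the function $\varrho$ is nonincreasing on $(\mathbf ED/s,\infty)$. So for fixed $0<\gamma<x$ and large $L$,
$$\frac1\gamma\int_x^{x+\gamma}\varrho\ \le\ \varrho(x)\ \le\ \frac1\gamma\int_{x-\gamma}^x\varrho .$$
Hence $\varrho\to\rho_\psi$ at each continuity point of $\rho_\psi$. The total masses also converge, so Scheffé's lemma gives convergence in $L^1$. ∎

### 5.3 Finishing the proof of Theorem 4

In both parts, the matroid is a direct sum of matroids from Lemma 11, padded with loops. The unknown vector $p$ turns a summand *on* by giving its elements probability $1/2$, and *off* by giving them probability $1$. A summand that is off has defect $0$. So observing $f(X)$ is the same as observing the sum of the defects of the summands that are on. We take $L=\lfloor\log_8n\rfloor$.

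We need one estimate for such sums. Let $Q_i,Q_i'$ be distributions on $\mathbb Z$ with $\sum_i\max(1-Q_i(0),1-Q_i'(0))\le\lambda$, and let $\Delta_i=Q_i-Q_i'$. Let $Q$ and $Q'$ be the convolutions of the two families. Telescoping gives $Q-Q'=\sum_i\Delta_i*S_i$, where each $S_i$ is a distribution with $S_i(0)\ge1-\lambda$. Therefore
$$\|Q-Q'\|_1\ge\Big\|\sum_i\Delta_i\Big\|_1-2\lambda\sum_i\|\Delta_i\|_1.\tag{9}$$

**Part (i).** Use $\psi(x)=x$ and the $M=\lfloor L/12\rfloor$ indices $i$ divisible by $12$. This gives a partition matroid. Let $u\in\{0,1\}^M$ say which summands are on, and let $P_u$ be the law of the total defect.

The windows $(s_i/64,\,64s_i]$ are disjoint. For large $L$, Lemma 11 shows that the $i$-th defect has mass at least $0.98q$ in its own window, and at most $0.02q$ on all other positive integers. We apply (9) with $\lambda=1/50$ and $\|\Delta_i\|_1\le3q$, and obtain $\|P_u-P_v\|_1\ge0.8q|u-v|$. Neighbours satisfy $h^2\le3q$. Since $qM=\Omega(1)$, Lemma 6 shows that constant accuracy requires $\Omega(1/q)=\Omega(\log n)$ samples.

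**Part (ii).** Fix an integer $K\ge2$, and split $[1/2,1)$ into $K$ equal cells. For $w\in\{0,1\}^K$ define $\psi_w$ by $\psi_w(0)=0$ and the following slopes.

- The slope is $3$ on $[0,1/2)$, and $1$ on $[1,\infty)$.
- If $w_\ell=0$, the slope on cell $\ell$ is $3-(2\ell-1)/K$.
- If $w_\ell=1$, this slope is raised by $1/K$ on the left half of the cell and lowered by $1/K$ on the right half.

Each $\psi_w$ is admissible; write $\rho_w$ for its density. Flipping $w_\ell$ changes $\psi_w$ only within cell $\ell$. There it changes $\psi_w'$ by $\pm1/K$, and changes $\psi_w$ by at most $1/(4K^2)$. So it changes $\rho_w$ by $\Theta(1/K)$ throughout that cell, on which $\rho_w=\Theta(1)$. Hence
$$\int|\rho_w-\rho_{w'}|=\Theta\Big(\frac{|w-w'|}{K^2}\Big),\qquad\int\big(\sqrt{\rho_w}-\sqrt{\rho_{w'}}\big)^2=O\Big(\frac{|w-w'|}{K^3}\Big),\tag{10}$$
with absolute constants.

The matroid has one summand for each pair $(i,w)\in[L]\times\{0,1\}^K$, with defect $D_{i,\psi_w}$. It uses at most $L2^K5^L\le n$ elements once $L$ is large in terms of $K$. For $u=(u_1,\dots,u_L)\in\{0,1\}^{KL}$, turn on exactly the summands $(i,u_i)$, and let $P_u$ be the law of the total defect.

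Given $u$ and $v$, let $\Delta_i$ be the difference between the laws of their defects at scale $i$. It is zero if $u_i=v_i$. Otherwise Lemma 11 gives
$$\|\Delta_i\|_1=q\Big(\int|\rho_{u_i}-\rho_{v_i}|+o(1)\Big),$$
and shows that $|\Delta_i|$ has mass $o(q)$ outside the window $(s_i/2,s_i]$. These errors are uniform, because there are only $2^K$ shapes. They are also $o(\|\Delta_i\|_1)$ by (10), since $K$ is fixed.

The windows are disjoint, so $\|\sum_i\Delta_i\|_1\ge(1-o(1))\sum_i\|\Delta_i\|_1$. Now (9), with $\lambda=1/5+o(1)$, gives for large $L$
$$\|P_u-P_v\|_1\ge\tfrac12\sum_i\|\Delta_i\|_1=\Omega\big(q|u-v|/K^2\big).$$

If $|u-v|=1$, the two targets differ at a single scale. Lemma 11, (10) and the triangle inequality for the Hellinger metric then give $h^2(P_u,P_v)\le q\,(O(K^{-3})+o(1))$. This is $O(q/K^3)$ for large $L$.

We apply Lemma 6 with $M=KL$, $\alpha=\Omega(q/K^2)$ and $\beta=O(q/K^3)$. It shows that accuracy $c'/K$ requires $\Omega(LK^3)$ samples, for an absolute constant $c'>0$. Taking $K=\lfloor c'/\epsilon\rfloor$ completes the proof. ∎

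### 5.4 Proof of Lemma 10

The construction uses the following observation. Taking the positive part of a centered Gaussian halves its linear component, but multiplies its variance by only $\frac12-\frac1{2\pi}<0.35$. After $d$ repetitions we can therefore subtract a $2^{-d}$ fraction of the slope while adding noise of variance at most $0.35^d$. We can afford to do this $2^{d+1}$ times.

To return to Gaussian variables between repetitions, we use the following central limit theorem (Bonis, 2020). If a fixed centered random vector has identity covariance and finite fourth moment, then the normalized sum of $m$ independent copies can be coupled with a standard Gaussian vector at $L^2$ distance $O(m^{-1/2})$. We apply it to only two distributions, so the constants below are absolute.

**Claim 12.** *Let $F_1,\dots,F_t,\nu$ be functions on $N\ge m$ bits that have a model $(G_1,\dots,G_t,V)$ with error $\delta$. Replace $\nu$ by $(\nu-\lfloor\mathbf E\nu\rfloor)_+$, and then replace every function by the direct sum of $m$ copies of itself. The new list has a model with error $\delta+O(m^{-1/2})$ that is distributed as*
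$$(G_1,\dots,G_t,\ V/2+\xi).$$
*Here $\xi$ is a centered Gaussian, independent of $(G_1,\dots,G_t,V)$, with variance $\frac14(1-\frac2\pi)\mathrm{Var}\,V$.*

*Proof.* The positive part is $1$-Lipschitz, and centering is a contraction in $L^2$. So after the first replacement, $\bar\nu$ is within $\delta+2/\sqrt N$ of $V_+-\mathbf EV_+$.

Write $V=\sigma U$, with $U$ standard normal and $0\le\sigma\le1$. Let $U'=(|U|-\mathbf E|U|)/\sqrt{1-2/\pi}$. Then
$$V_+-\mathbf EV_+=\tfrac\sigma2U+\tfrac\sigma2\sqrt{1-2/\pi}\;U',\qquad G_a=\gamma_aU+G_a^\perp,$$
where $|\gamma_a|\le1$ and the Gaussian vector $G^\perp$ is independent of $U$. The pair $(U,U')$ is centered, with identity covariance and finite fourth moment.

Now take normalized sums of $m$ independent copies. The centered errors keep their $L^2$ norms. The sum of the copies of $G^\perp$ keeps its law, and it is independent of the sum of the copies of $(U,U')$. Using fresh randomness, couple the latter sum with a standard Gaussian vector in $\mathbb R^2$. Substituting this vector changes each coordinate by $O(m^{-1/2})$ in $L^2$ and gives the stated law. ∎

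**Proof of Lemma 10.** Start with $f_0=|x|$ on $m$ bits. It has a model $Y_0=Z$ with error $\delta_0=O(m^{-1/2})$.

Suppose that $f_0\succeq\dots\succeq f_j$ have been constructed and have a model $(Y_0,\dots,Y_j)$ with error $\delta_j$. Append the function $\nu=f_j$ to the list, and apply Claim 12 a total of $d$ times. We keep the names $f_0,\dots,f_j$ for their direct sums.

Throughout this process, $\nu$ is nondecreasing and $f_j-\nu$ is a shifted rank function. This holds at the start, when $f_j-\nu=0$, and it is preserved by direct sums. It is preserved by the other operation because of Fact 9 and the identity
$$f_j-(\nu-a)_+=\min(f_j,\ f_j-\nu+a).$$
So at the end we may set $f_{j+1}=f_j-\nu$, and then $f_j\succeq f_{j+1}$.

After the $d$ applications, the model of $\nu$ is $\eta Y_j+\xi_j$, with $\xi_j$ independent of $(Y_0,\dots,Y_j)$. Its variance is at most $0.35^d$, and hence so is that of $\xi_j$. For $f_{j+1}$ we take the model
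$$Y_{j+1}=(1-\eta)Y_j-\xi_j .$$
Its variance is at most $(1-\eta)^2+\eta\le1$, and the error satisfies $\delta_{j+1}\le2\big(\delta_j+O(dm^{-1/2})\big)$.

Put $W_j=Y_j-(1-\eta)^jZ$. Then $W_{j+1}=(1-\eta)W_j-\xi_j$, and the two terms are independent. For $j\le k$ this gives $\mathrm{Var}\,W_j\le k\cdot0.35^d=2\cdot0.7^d$.

Finally, $\delta_k=O(2^kdm^{-1/2})$. This is at most $2^{-k}$ if $m$ is a large constant times $d^2 16^k$. The ground set then has $N=m^{1+kd}=\exp(O(d4^d))$ elements. ∎

## 6 Conclusion and open problems

Unit and diminishing gains are enough for the logarithmic learning bound of DDS, and in the worst case they give nothing better. We close with three questions.

**Efficient proper learning?** If $f$ is known, a search over all $\hat p$ turns the output of Theorem 1 into a hypothesis of the form $f(\hat p)$, with no further samples. Can this be done in polynomial time, given a rank oracle?

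**Larger gains?** Are integer-valued monotone submodular functions with gains at most $2$ learnable from $\mathrm{poly}(\log n,1/\epsilon)$ samples? Theorem 2 fails for them, as $2|x|$ shows.

**Very small $\epsilon$?** Theorem 4(ii) needs $n$ to be large in terms of $\epsilon$. When $\epsilon$ is polynomially small in $n$, do $\mathrm{polylog}(n)/\epsilon^2$ samples suffice for every matroid?

## Appendix A. Proof of Proposition 5: unit gains alone can require $\Omega(\sqrt n)$ samples

Let $m=\lfloor n/2\rfloor$. The input consists of $x\in\{0,1\}^m$, bits $y_0,\dots,y_{\lfloor m/3\rfloor}$, and unused bits. Define
$$f(x,y)=\begin{cases}i&\text{if }|x|=3i,\\ i+y_i&\text{if }|x|=3i+1,\\ i+1&\text{if }|x|=3i+2.\end{cases}$$
Switching on any bit raises $f$ by $0$ or $1$.

Let $x$ be uniform, and let $y$ be deterministic but unknown. We allow $y_i$ to be arbitrary for the $\Theta(\sqrt m)$ even indices $i$ with $|3i-m/2|\le\sqrt m$, and set $y_i=0$ otherwise. Flipping one of these free bits moves mass $\Theta(m^{-1/2})$ between the values $i$ and $i+1$. Different free bits affect disjoint pairs of values. So Lemma 6 applies with $M=\Theta(\sqrt m)$ and $\alpha,\beta=\Theta(m^{-1/2})$. It shows that constant accuracy requires $\Omega(\sqrt n)$ samples. ∎
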